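# Symmetry breaking and jumps with respect to the speed for slender optimal ship forms based on Michell's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hulls which minimize the sum of Michell's wave resistance and the Dirichlet energy when the displacement and the area of the support are prescribed and the draft is limited. Without the area constraint, the minimizer in a rectangle is unique, fore-aft symmetric and continuous with respect to the speed. We prove that with this constraint all three properties can fail. The results concern global minimizers in a slender regime: the ratio $\delta$ of draft to length is small, the constant drag coefficient satisfies $\delta^2\ll C_F=O(\delta)$, and the speed is comparable to a critical speed. As the speed decreases through this value, small detached bodies appear at the ends of the ship and the optimal hull jumps. Let $Fr_*$ be the limiting critical length Froude number and $Y_0$ the Bessel function of the second kind. If $Y_0^{(6)}(Fr_*^{-2})<0$, there is an open interval of speeds on which every optimal hull has detached bodies at exactly one end. If $Y_0^{(6)}(Fr_*^{-2})>0$, such hulls are never optimal in this regime.

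## 1. Introduction

Michell's formula [10] gives the wave resistance of a thin ship as a quadratic functional of its hull. Its value does not change when the ship is run backwards. In this paper, we ask whether the ship of least resistance inherits this symmetry, and whether it varies continuously with the speed.

When the hull is defined on a fixed rectangle, both answers are positive. Adding the linearized viscous resistance, which is a Dirichlet energy, makes the problem strictly convex. Its well-posedness goes back to Krein and Sizov (see [13]). For nonnegative hulls, Dambrine, Pierre and Rousseaux [6] proved that the minimizer is unique and fore-aft symmetric. They also proved, for a truncated Michell integral, that it depends continuously on the speed. The advantage of asymmetric hulls is accordingly explained by effects outside the model, such as the growth of a boundary layer [2].

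Dambrine and Pierre [4] made the support of the hull an unknown of given area, so that the problem is no longer convex. They obtained minimizers in a bounding box. In [5] they showed that limits of optimal hulls are optimal when the speed varies, which gives continuity provided that the minimizer is unique. They observed fore-aft symmetry numerically and left its proof open [5, Section 6.1.1].

We show that uniqueness, continuity and symmetry can all fail for this problem. The box is a rectangle or an infinite strip, and its only active role is to limit the draft $T$. We assume that the ratio $\delta=T/L$ of draft to length is small and that $\delta^2\ll C_F=O(\delta)$. The speed $U$ is measured by $\gamma=8gT/(\pi C_FU^2)$, which ranges over an arbitrary compact subset of $(0,\infty)$. This setting is described in Section 2. In Section 3, we study the two parts of the resistance separately and we define a universal threshold $\gamma_*$.

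In Section 4, we prove that every optimal hull consists of a main body and of finitely many small detached bodies, which we call satellites. There are none below the threshold, and their number becomes arbitrarily large above it (Theorem 4.4). Consequently, there are arbitrarily many speeds at which two different optimal hulls coexist, and no choice of optimal hulls is continuous (Theorem 4.6).

In Section 5, we compute the interaction between the bow and the stern. Its sign is that of $-Y_0^{(6)}(Fr_L^{-2})$, where $Fr_L=U/\sqrt{gL}$. In Section 6, we deduce the main result, Theorem 6.1. If this sign is positive at the threshold, then on an open interval of speeds *every optimal hull has satellites at exactly one end*. If it is negative, no optimal hull has this form. When moreover $C_F=\delta^{2-o(1)}$, symmetric optimal hulls with different numbers of bodies are always separated by an interval of speeds without any symmetric optimal hull (Theorem 6.3).

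Several of the tools are classical. The reduction to finitely many interfaces follows the theory of phase transitions [11], as used for one-dimensional nonlocal energies by Ren and Wei [12]. We also use a penalized form of the area constraint (compare [3]), a nondegeneracy property in the spirit of Alt and Caffarelli [1], and Widman's hole-filling argument [14]. Cutting minimizers in two and recombining the halves is the method by which Lopes [8] and Lopes and Mariş [9] prove symmetry. Here it serves to disprove it. That a caravan of ships can have a low wave resistance was already noticed by Krein (see [7] and [6, Section 3.4]).

## 2. Formulation of the problem

### 2.1. The shape optimization problem

Let $T>0$, $L=1/(2T)$, $B\in[L,+\infty]$ and $D=(-B,B)\times(-T,T)$. For a function $u$ we write $\Omega_u=\{u\ne0\}$. Let $C^+(D)$ be the set of nonnegative $u\in H_0^1(D)$ which are even in $z$ and satisfy $\int_Du=1$ and $|\Omega_u|\le1$. Thus $L$ is the length of a rectangular support of full draft and area $1$. The normalized total resistance is

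$$J(u)=\int_D|\nabla u|^2+\frac{4\alpha^4}{\pi C_F}\int_1^\infty\Big|\int_Du\,e^{-i\lambda\alpha x-\lambda^2\alpha|z|}\,dx\,dz\Big|^2\frac{\lambda^4\,d\lambda}{\sqrt{\lambda^2-1}},$$

where $\alpha=g/U^2$ and $C_F>0$ does not depend on $\alpha$. The problem of [5, Section 2.5] is

$$(\mathcal P_D^+)\qquad\text{minimize }J\text{ in }C^+(D).$$

We use two known facts, valid for $B<\infty$. A solution exists [4, Theorem 3.3]. If $\alpha_n\to\alpha>0$ and $u_n$ is a solution for $\alpha_n$, then a subsequence of $(u_n)$ converges in $H_0^1(D)$ to a solution for $\alpha$, and the minimal values converge [5, Theorem 4.3 and its proof].

A hull is *symmetric* if it is invariant under a reflection $x\mapsto2x_0-x$. By strict convexity of $J$, a solution $u$ is symmetric if and only if $\Omega_u$ is.

The map $x\mapsto u(x,\cdot)$ is continuous with values in $L^2$. The *bodies* of $u$ are the connected components of the open set $\{x:u(x,\cdot)\ne0\}$. If there are finitely many and one is longer than the others, we call it the *main body* and we call the others *satellites*. The *type* of $u$ is then $(n^-,n^+)$, where $n^-$ and $n^+$ count the satellites to the left and to the right of the main body.

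### 2.2. The slender regime

We set

$$\delta=\frac TL,\quad\gamma=\frac{8\alpha T}{\pi C_F},\quad\nu=\alpha L=Fr_L^{-2},\quad\varepsilon=\sqrt{\alpha T},\quad\ell=\sqrt{T/\alpha},\quad\Lambda=\frac L\ell .$$

Once $\delta$ and $C_F$ are fixed, varying $\gamma$ amounts to varying the speed. Throughout the paper, $C_F=C_F(\delta)$ satisfies

$$\frac{C_F}{\delta^2}\to+\infty\quad\text{and}\quad\frac{\pi C_F}{8\delta}\to\kappa\in[0,+\infty)\qquad\text{as }\delta\to0.\tag{H}$$

Since $\varepsilon^2=\pi\gamma C_F/8$, we have, locally uniformly in $\gamma\in(0,\infty)$,

$$\varepsilon\to0,\qquad\Lambda=\varepsilon/\delta\to+\infty,\qquad\nu=\varepsilon\Lambda\to\kappa\gamma .$$

In particular $\varepsilon\le C/\Lambda$. The letters $c,C$ denote positive constants independent of $\delta$, which is always assumed small.

### 2.3. The rescaled problem

Let $S=\mathbb R\times(0,1)$ and $\mathcal V=\{v\in H^1(S):v(\cdot,1)=0\}$. If $v(x,z)=u(\ell x,Tz)$, then $J(u)=2Q(v)/\varepsilon$, where $Q=Q_0+\varepsilon\gamma W$ and

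$$Q_0(v)=\int_S(\varepsilon^2v_x^2+v_z^2),\qquad W(v)=\int_\varepsilon^\infty\Big|\int_Sv\,e^{i\xi x-\xi^2z}\Big|^2\frac{\xi^4\,d\xi}{\sqrt{\xi^2-\varepsilon^2}}.\tag{2.1}$$

The associated bilinear forms are denoted by the same letters. By homogeneity, the solutions of $(\mathcal P_D^+)$ correspond, after multiplication by $\int_S v/Q(v)$, to the minimizers of

$$F(v)=Q(v)-2\int_Sv$$

among nonnegative $v\in\mathcal V$ with $|\Omega_v|\le\Lambda$ and $v=0$ for $|x|\ge B/\ell$. Note that $B/\ell\ge\Lambda$.

If $u$ is such a minimizer and $\eta=\eta(x)$ is bounded and Lipschitz, the variations $(1+t\eta)u$ give

$$Q(u,\eta u)=\int_S\eta u,\qquad\text{and in particular}\quad F(u)=-\int_Su.\tag{2.2}$$

A *slender sequence* is a sequence of such minimizers $u$ with $\delta\to0$, $\gamma\to\bar\gamma\in(0,\infty)$ and arbitrary $B\ge L$. We omit the index of the sequence.

## 3. The two parts of the resistance

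### 3.1. The Dirichlet energy

Let $H=\{f\in H^1(0,1):f(1)=0\}$ with the norm $\|f\|=\|f'\|_2$. Here $\|\cdot\|_p$ is the norm of $L^p(0,1)$, so that $\|f\|_2\le\|f\|_\infty\le\|f\|$. We write $v(x)$ for the section $v(x,\cdot)$.

Let $\phi(z)=(1-z^2)/2$. For $0\le f\in H$, we set $a(f)=|\{f>0\}|$ and

$$q(f)=\|f\|^2-2\int_0^1f+\frac{a(f)}3=\|f-\phi\|^2-\frac{1-a(f)}3.$$

We say that $f$ is *light* if $a(f)\le1/2$ and *heavy* otherwise.

**Lemma 3.1.** *We have $\|f\|^2\le2q(f)+a(f)$, and*

$$\|f\|^2+a(f)\le Cq(f)\quad\text{if }f\text{ is light or }\|f\|_2\le\tfrac12\|\phi\|_2,\tag{3.1}$$

$$\|f-\phi\|^2+1-a(f)\le Cq(f)\quad\text{if }f\text{ is heavy}.\tag{3.2}$$

*Proof.* Let $a=a(f)$ and $\theta(z)=|\{f>0\}\cap(0,z)|$. Then $\int f=\int f\theta'=-\int f'\theta\theta'\le\|f\|\sqrt{a^3/3}$. Hence

$$q(f)\ge\big(\|f\|-\sqrt{a^3/3}\big)^2+(a-a^3)/3.$$

This gives the first claim. It also gives $q\ge a/4$ for light $f$ and $q\ge(1-a)/4$ for heavy $f$, which proves (3.2) and the light case of (3.1). If $f$ is heavy and $\|f\|_2\le\frac12\|\phi\|_2$, then $q(f)\ge c$ by (3.2), and (3.1) follows from the first claim. □

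Thus $q$ is a double-well potential with wells $0$ and $\phi$. For $v\ge0$ and $O\subset\mathbb R$, let

$$P(v;O)=\int_O\Big(\varepsilon\|v_x\|_2^2+\frac{q(v)}\varepsilon\Big)dx,\qquad P(v)=P(v;\mathbb R),\qquad\mathcal E=P+\gamma W.$$

Then

$$F(v)=\varepsilon\,\mathcal E(v)-|\Omega_v|/3.\tag{3.3}$$

Let $\sigma$ be the infimum of $\int_{\mathbb R}(\|\Theta_x\|_2^2+q(\Theta))\,dx$ over nonnegative profiles $\Theta$, locally in $\mathcal V$, which equal $\phi$ near $x=-\infty$ and $0$ near $x=+\infty$.

**Lemma 3.2.** *Let $d(x)=\min(\|v(x)\|_2,\|v(x)-\phi\|_2)$. For every interval $O$,*

$$P(v;O)\ge c\operatorname{osc}_Od^2,\tag{3.4}$$

*and $\sigma>0$. If $s<t$ and one of $v(s),v(t)\in H$ is light while the other is heavy, then*

$$P(v;(s,t))\ge\sigma-Cq(v(s))-Cq(v(t)).\tag{3.5}$$

*Proof.* We have $q(v)\ge cd^2$ and $|d'|\le\|v_x\|_2$. The integrand of $P$ is therefore at least $c|(d^2)'|$, which gives (3.4) and $\sigma>0$.

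For (3.5), rescale $x$ by $\varepsilon$ and join each end section $f$ to its well by linear interpolation over a unit interval. By Lemma 3.1 and the two expressions of $q$, this costs at most $Cq(f)$. □

### 3.2. Michell's kernel

For $Z>0$, let

$$K(X,Z)=\int_1^\infty e^{-\lambda^2Z}\cos(\lambda X)\frac{\lambda^4\,d\lambda}{\sqrt{\lambda^2-1}}.$$

We also define

$$\beta(\nu)=-\frac\pi2\,\nu^6\,Y_0^{(6)}(\nu)\quad(\nu>0),\qquad\beta(0)=120.\tag{3.6}$$

The series expansion of $Y_0$, whose leading term is $\frac2\pi\log\nu$, shows that $\beta$ is continuous at $0$.

**Lemma 3.3.** *The function $K$ extends smoothly to $\{X\ne0,\ Z\ge0\}$. With $r=|X|+\sqrt Z$,*

$$|\partial_X^i\partial_Z^jK|\le C_{ij}\,(r^{-1/2}+r^{-4-i-2j}).\tag{3.7}$$

*Moreover, $\nu^6K_{XX}(\nu,0)=\beta(\nu)$ for $\nu>0$.*

*Proof.* Let $X>0$. By Cauchy's theorem,

$$K=\operatorname{Re}\int_\Gamma e^{i\lambda X-\lambda^2Z}\frac{\lambda^4\,d\lambda}{\sqrt{\lambda^2-1}},\qquad\Gamma=\{1+te^{i\pi/8}:t>0\}.$$

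On $\Gamma$, the exponential is bounded by $e^{-c(tX+t^2Z)}\le Ce^{-ctr}$. After differentiation, the other factor is bounded by $C(t^{-1/2}+t^{3+i+2j})$. This proves smoothness and (3.7).

The Mehler–Sonine formula and Jordan's lemma give

$$-\frac\pi2Y_0(X)=\int_1^\infty\frac{\cos(\lambda X)\,d\lambda}{\sqrt{\lambda^2-1}}=\operatorname{Re}\int_\Gamma\frac{e^{i\lambda X}\,d\lambda}{\sqrt{\lambda^2-1}}.$$

Differentiating four times, we find $K(X,0)=-\frac\pi2Y_0^{(4)}(X)$. □

We set $k(x,Z)=\varepsilon^4K(\varepsilon x,\varepsilon^2Z)$ and

$$\mathcal Kv(x,z)=\int_Sk(x-x',z+z')v(x',z')\,dx'dz',\qquad[v](x)=\Big(\int_{x-1}^{x+1}\|v(x')\|_\infty^2\,dx'\Big)^{1/2}.$$

Let $\rho(x)=(1+x^2)^{-2}$. It satisfies $\rho*\rho\le C\rho$ and $|\rho''|\le20\rho$.

**Lemma 3.4.** *Let $v\in L^2(\mathbb R;H)$ with $|\Omega_v|\le3\Lambda$. Then*

$$|\mathcal Kv(x,z)|\le Cz^{-3/4}(\rho*[v])(x)+C\varepsilon^4\|v\|_{L^1(S)}.\tag{3.8}$$

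*The last term can be omitted if $|x|\le\Lambda$ and $v$ is supported in $\{|x'|\le\Lambda\}$. Moreover,*

$$W(v)=\int_Sv\,\mathcal Kv\le C\int_{\mathbb R}\|v\|^2dx.\tag{3.9}$$

*Proof.* By (3.7), $|k(x,Z)|\le C(x^2+Z)^{-2}+C\varepsilon^4$. The last term can be omitted for $|x|\le2\Lambda$ and $Z\le2$, since $\varepsilon\Lambda\le C$. Next,

$$\int_0^1(x^2+z+z')^{-2}dz'\le\min\big((x^2+z)^{-1},x^{-4}\big).$$

As a function of $x$, the right-hand side has norm at most $Cz^{-3/4}\rho(y)$ in $L^2(y-1,y+1)$. We apply the Cauchy–Schwarz inequality on each interval of length $2$ and integrate with respect to its center. This gives (3.8), even with $|k|$ and $|v|$ in place of $k$ and $v$.

The inequality in (3.9) follows from Young's inequality and $\|v\|_{L^1}^2\le3\Lambda\|v\|_{L^2}^2$. For the equality, insert a factor $e^{-\tau\xi^2}$ in (2.1), use Fubini's theorem and let $\tau\to0^+$. □

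### 3.3. The limit problem for one end

Let $\Phi(\xi)=\int_0^1\phi(z)e^{-\xi^2z}dz$, so that $0<\Phi\le\min(1,\xi^{-2})$. For $x_1\le\dots\le x_N$, we set

$$\mathcal W(x_1,\dots,x_N)=\int_0^\infty\Big|\sum_j(-1)^je^{i\xi x_j}\Big|^2\xi\,\Phi(\xi)^2\,d\xi .$$

For $\xi>\varepsilon$ we have $0\le\xi^2/\sqrt{\xi^2-\varepsilon^2}-\xi\le\varepsilon^2/\sqrt{\xi^2-\varepsilon^2}$. Hence, if $N$ is even and $E=\bigcup_i(x_{2i-1},x_{2i})$,

$$|W(\chi_E\phi)-\mathcal W(x_1,\dots,x_N)|\le CN^2\varepsilon.\tag{3.10}$$

Consider a sequence of $N$-tuples. Up to a subsequence, each difference $x_{j+1}-x_j$ converges in $[0,\infty]$, and the infinite limits divide the points into *clusters*. By the Riemann–Lebesgue lemma, $\mathcal W$ converges to the sum of its values on the limiting clusters.

For $n\ge0$, let $w_n$ be the infimum of $\mathcal W$ over $(2n+1)$-tuples. The least energy of one end of the ship will be

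$$b(\gamma)=\min_{n\ge0}\big((2n+1)\sigma+\gamma w_n\big).$$

Let $\mathcal N(\gamma)$ be the finite set of minimizing $n$. We define the universal constant

$$\gamma_*=\inf\Big\{\frac{2n\sigma}{w_0-w_n}:\ w_n<w_0\Big\}.$$

**Lemma 3.5.** *We have $0<\gamma_*<\infty$. If $\gamma<\gamma_*$, then $\mathcal N(\gamma)=\{0\}$. If $\gamma>\gamma_*$, then $0\notin\mathcal N(\gamma)$. Finally, $\min\mathcal N(\gamma)\to\infty$ as $\gamma\to\infty$.*

*Proof.* A minimizing sequence for $w_n$ has a cluster with an odd number of points. The limiting exponential sum of this cluster equals $\pm1$ at $\xi=0$, so $w_n>0$.

Next we show that $\inf_nw_n=0$. Let $f_R(x)=\min(1,(1-x/R)_+)$. By dominated convergence, $\int_0^\infty|\widehat{f_R'}|^2\xi\Phi^2\to0$ as $R\to\infty$. For fixed $R$, choose sets $E_j$, each made of $(-\infty,0)$ and finitely many subintervals of $(0,R)$, such that $h_j=\chi_{E_j}-f_R\rightharpoonup0$ in $L^2$. Then $\hat h_j$ is bounded in $L^2\cap L^\infty$ and tends to $0$ pointwise. Since $\xi^3\Phi^2\to0$ at infinity, $\int_0^\infty|\hat h_j|^2\xi^3\Phi^2\to0$. The value of $\mathcal W$ at the endpoints of $E_j$ therefore tends to $\int_0^\infty|\widehat{f_R'}|^2\xi\Phi^2$, which proves the claim.

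It follows that $2\sigma/w_0\le\gamma_*<\infty$. The next two assertions follow from the definition of $\gamma_*$. Finally, for $n\in\mathcal N(\gamma)$ we have $w_n\le b(\gamma)/\gamma$, which tends to $0$ as $\gamma\to\infty$. Since each $w_n$ is positive, $n\to\infty$. □

## 4. Discontinuity with respect to the speed

### 4.1. Structure of the optimal hulls

**Lemma 4.1.** *Let $u$ be a slender sequence. Up to a subsequence, there are $n^\pm\in\mathcal N(\bar\gamma)$ and points $x_1<\dots<x_N$, with $N=2n^-+2n^++2$, such that the following holds for $E=\bigcup_i(x_{2i-1},x_{2i})$.*

(a) *For $j\ne2n^-+1$, the difference $x_{j+1}-x_j$ has a limit in $(0,\infty)$.*

(b) *$\Lambda-|\Omega_u|\le C\varepsilon$ and $\int_{\mathbb R}\big(\|u-\chi_E\phi\|^2+|a(u)-\chi_E|\big)dx\le C\sqrt\varepsilon$.*

(c) *$P(u)\to N\sigma$.*

(d) *For each $r>0$, $\|u(x)-\chi_E(x)\phi\|_2\to0$ uniformly on $\{\operatorname{dist}(x,\partial E)\ge r\}$.*

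*Proof. Upper bound.* Fix $y_1<\dots<y_{2n+1}$ and a profile $\Theta$. Consider $\chi_{E'}\phi$, where $E'$ has the endpoints $\pm(l+y_j)$, and replace each jump by a translate of $\Theta(\pm x/\varepsilon)$. Choose $l=\Lambda/2+O(1)$ so that the support has area $\Lambda$. This function is admissible. By (3.9) and (3.10), its value of $W$ tends to $2\mathcal W(y)$. Optimizing in $n$, $y$ and $\Theta$, we deduce from (3.3) that

$$\mathcal E(u)+\frac{\Lambda-|\Omega_u|}{3\varepsilon}\le2b(\bar\gamma)+o(1).\tag{4.1}$$

*Construction of $E$.* Call $x$ *good* if $u(x)\in H$ and $q(u(x))\le\sqrt\varepsilon$. The other points form a set of measure at most $C\sqrt\varepsilon$. If $t_0<\dots<t_N$ are good points whose sections are alternately light and heavy, (3.5) gives

$$N(\sigma-C\sqrt\varepsilon)\le P(u).\tag{4.2}$$

Take a longest such chain. We may assume that $N$ is constant along the sequence. By maximality, all good points to the left of $t_0$ are of the same kind as $t_0$. Since $|\Omega_u|<\infty$, they are light. The same holds to the right of $t_N$, so $N$ is even. By maximality again, some $x_j\in[t_{j-1},t_j]$ separates the two kinds of good points in this interval.

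Thus, apart from the $x_j$, a good point is heavy if and only if it lies in $E$. By Lemma 3.1, the integrand in (b) is at most $Cq(u)$ at good points and at most $C(1+q(u))$ elsewhere. Together with (4.1), this proves (b).

*Lower bound.* By (b), (3.9) and (3.10), $W(u)=\mathcal W(x_1,\dots,x_N)+o(1)$. Hence

$$N\sigma+\gamma\mathcal W(x_1,\dots,x_N)\le\mathcal E(u)+o(1)\le2b(\bar\gamma)+o(1).\tag{4.3}$$

Divide the points into clusters. Since $|E|\to\infty$, the length of some interval of $E$ tends to infinity. There is an odd number of points on each side of this interval, hence an odd cluster on each side.

In the limit, an odd cluster contributes at least $b(\bar\gamma)$ to the left-hand side of (4.3), and any cluster contributes at least $\sigma$. So there are exactly two clusters, and each realizes $b(\bar\gamma)$. They have $2n^\pm+1$ points with $n^\pm\in\mathcal N(\bar\gamma)$. Two consecutive points cannot merge in the limit, because deleting them would save $2\sigma$ without changing $\mathcal W$. This proves (a). Equality holds in the limit in (4.3), which gives (c).

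Finally, for small $r$, each interval $(x_j-r,x_j+r)$ contains good points of both kinds, so it contributes at least $\sigma-o(1)$ to $P(u)$. By (c), the remaining intervals contribute $o(1)$. Each of them contains a good point, so (d) follows from (3.4) and the continuity of $x\mapsto u(x)$ in $L^2$. □

From now on, slender sequences are assumed to satisfy the conclusions of Lemma 4.1. By (b), $[u]\le C$ and $\|u\|_{L^1}\le C\Lambda$. Hence (3.8) gives

$$|\mathcal Ku|\le Cz^{-3/4}\quad\text{in }S.\tag{4.4}$$

The next lemma allows competitors which violate the area constraint slightly.

**Lemma 4.2.** *Let $0\le v\in\mathcal V$ vanish for $x$ outside an interval of length $3\Lambda/2$, and assume that $\big||\Omega_v|-|\Omega_u|\big|\le1$. Then*

$$\mathcal E(u)+\frac{\Lambda-|\Omega_u|}{4\varepsilon}\le\mathcal E(v)+C\big||\Omega_v|-|\Omega_u|\big|.\tag{4.5}$$

*Proof.* By (4.1) we may assume that $\mathcal E(v)\le C$. Then $\int\|v\|^2dx\le C\Lambda$ by Lemma 3.1. Let $v_t(x,z)=v(x/t,z)$ with $t$ close to $1$. We have $P(v_t)\le\max(t,1/t)P(v)$, and $W(v_t)$ is the quadratic form in $v$ with kernel $t^2k(t(x-x'),z+z')$. By (3.7), the $t$-derivative of this kernel is bounded by $C((x-x')^2+z+z')^{-2}$ on the support of $v$. The proof of Lemma 3.4 then gives

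$$\mathcal E(v_t)\le\mathcal E(v)+C\Lambda|t-1|.$$

For $t=\Lambda/|\Omega_v|$, a translate of $v_t$ is admissible. By (3.3),

$$\mathcal E(u)+\frac{\Lambda-|\Omega_u|}{3\varepsilon}\le\mathcal E(v)+C\big|\Lambda-|\Omega_v|\big|,$$

and (4.5) follows from the triangle inequality. □

**Proposition 4.3.** *Let $r>0$. For small $\delta$, we have $u(x)=0$ whenever $\operatorname{dist}(x,E)\ge2r$. Moreover, $|\Omega_u|=\Lambda$ and $u$ has type $(n^-,n^+)$. The endpoints of its bodies are $x_j+o(1)$.*

*Proof.* Let $0\le\eta(x)\le1$ be such that $\|u(x)\|_2\le\frac12\|\phi\|_2$ on $A=\{\eta>0\}$. Assume that $v=(1-\eta)u$ belongs to $\mathcal V$ and vanishes outside an interval of length $3\Lambda/2$. We use (4.4), (3.9), (3.1) and the inequality $\|f\|_\infty\le\sqrt{a(f)}\,\|f\|$ to get

$$|W(v)-W(u)|+\big||\Omega_v|-|\Omega_u|\big|\le C\int_A\big(\|u\|^2+a(u)\big)dx\le C\varepsilon P(u;A).$$

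Lemma 4.2 therefore gives

$$P(u;A)\le2P(v;A).\tag{4.6}$$

We may assume that $x_{j+1}-x_j\ge5r$ for all $j$. Let $O=\mathbb R\setminus[x_1-r,x_N+r]$ and

$$O_t=\{x\in O:\operatorname{dist}(x,\partial O)>t\},\qquad G(t)=P(u;O_t).$$

Take $\eta=\min(1,\operatorname{dist}(x,\mathbb R\setminus O_t)/h)$. This is allowed by (d) and because $x_N-x_1=\Lambda+O(1)$. On $O$ we have $q(v)\le\|u\|^2+a(u)\le Cq(u)$, so (4.6) yields

$$G(t)\le C\big(G(t)-G(t+h)\big)+C\varepsilon h^{-2}\int_{O_t}\|u\|_2^2\,dx.$$

For $t\le r$, the components of $O_t$ have length at least $r$. Since $u(\cdot,1)=0$, the Sobolev inequality $\|u\|_{L^2}\le C\|\nabla u\|_{L^1}$ holds in $O_t\times(0,1)$ with $C=C(r)$. Thus

$$\int_{O_t}\|u\|_2^2\,dx\le C\int_{O_t}a(u)\,dx\int_{O_t\times(0,1)}|\nabla u|^2\le CG(t)^2.$$

Choosing $h=C'\sqrt{\varepsilon G(t)}$ with $C'$ large, we obtain $G(t+h)\le\theta G(t)$ for a constant $\theta<1$. We iterate this from $t=0$. The sum of the steps is $O(\sqrt\varepsilon)$, so $G(r)=0$, and $u=0$ on $O_r$.

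Now $u$ itself is supported in an interval of length $\Lambda+O(1)$. The same argument therefore applies to each gap $O=(x_{2i}+r,x_{2i+1}-r)$, and the first claim follows. Taking $v=u$ in (4.5) gives $|\Omega_u|=\Lambda$.

By (d), the intervals $(x_{2i-1}+r,x_{2i}-r)$ lie in $N/2$ distinct bodies. By (3.5), each of these contributes at least $2\sigma-o(1)$ to $P(u)$. By (c), any other body $A$ satisfies $P(u;A)=o(1)$. Then (3.4) shows that $\|u(x)\|_2\le\frac12\|\phi\|_2$ on $A$. Since $u$ vanishes at the endpoints of $A$, we may take $\eta=\chi_A$ in (4.6). This gives $P(u;A)=0$, which is impossible. Since $r$ is arbitrary, the proof is complete. □

These results give the following description.

**Theorem 4.4.** *Assume (H) and let $I\subset(0,\infty)$ be a compact interval. For $\delta$ small enough, the following holds for all $\gamma\in I$ and $B\in[L,+\infty]$.*

(i) *Problem $(\mathcal P_D^+)$ has solutions. Up to translation, they do not depend on $B$.*

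(ii) *Every solution has a support of area $1$. It consists of a main body of length $L+O(\ell)$ and of a bounded number of satellites. The lengths of the satellites and of the gaps lie between $c\ell$ and $C\ell$.*

(iii) *If $I\subset(0,\gamma_*)$, there is no satellite. If $I\subset(\gamma_*,\infty)$, there are satellites at both ends. If $\min I$ exceeds a constant depending only on $M\in\mathbb N$, there are at least $M$ at each end.*

*Proof.* If (ii) or (iii) failed, a slender sequence would contradict Lemma 4.1, Proposition 4.3 or Lemma 3.5. By (ii), every solution has a translate which is admissible for $B=L$. Hence the minimum is the same for all finite $B$. By truncation in $x$ and (3.9), it also equals the infimum for $B=\infty$. This proves (i). □

In the rest of the paper, we take $B=L$.

### 4.2. Jumps and nonuniqueness

By Section 2.1, the set $\Sigma$ of pairs $(\gamma,u)$, where $\gamma\in I$ and $u$ solves $(\mathcal P_D^+)$, is compact in $I\times L^2(D)$.

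**Lemma 4.5.** *For $\delta$ small enough, the type is locally constant on $\Sigma$. In particular, for any set of types, the values $\gamma\in I$ at which some solution has one of these types form a closed set.*

*Proof.* The rescaled minimizer depends continuously on $(\gamma,u)\in\Sigma$, with values in $L^2(S)$. If the claim failed, there would be two slender sequences $u,\tilde u$ of different types with $\|u-\tilde u\|_{L^2(S)}\to0$. Then $|E\triangle\tilde E|\to0$ by Lemma 4.1(b). By Lemma 4.1(a), the intervals and gaps of $E$ and $\tilde E$ have lengths bounded from below. So the two sets have the same number of intervals on each side of their longest one, which contradicts Proposition 4.3. □

By Lemma 3.5, we can fix $\gamma_0<\gamma_1<\cdots$ such that $\max\mathcal N(\gamma_{i-1})<\min\mathcal N(\gamma_i)$ for all $i\ge1$.

**Theorem 4.6.** *Assume (H) and let $M\ge1$. For $\delta$ small enough and $1\le i\le M$, there is $\gamma\in(\gamma_{i-1},\gamma_i)$ at which $(\mathcal P_D^+)$ has two solutions with different numbers of bodies. Moreover, no family of solutions $\gamma\mapsto u_\gamma\in L^2(D)$ is continuous on $[\gamma_{i-1},\gamma_i]$.*

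*Proof.* Let $p=1+2\max\mathcal N(\gamma_{i-1})$. By Lemma 4.1 and Proposition 4.3, all solutions at $\gamma_{i-1}$ have at most $p$ bodies, and all solutions at $\gamma_i$ have more. Lemma 4.5 then excludes a continuous family. The values of $\gamma$ admitting a solution with at most $p$ bodies, and those admitting a solution with more, form two nonempty closed sets which cover $[\gamma_{i-1},\gamma_i]$. These sets must intersect. □

## 5. The interaction between the bow and the stern

At the order of Lemma 4.1, the two ends are independent. The symmetry is decided by a term of order $\Lambda^{-6}$, which is far smaller than the errors made so far. We isolate it by exchanging the ends of two exact minimizers.

We translate each slender sequence so that $|\Omega_u\cap\{x>0\}|=\Lambda/2$. Then $|E\cap\{\pm x>0\}|=\Lambda/2+o(1)$. We fix $R$ such that every $x_j$ is within $R-2$ of $\Lambda/2$ or of $-\Lambda/2$.

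The sets $\{y:\pm(\Lambda/2+y)\in E\}$ converge locally to sets $E^\pm$. Each is made of a half-line and $n^\pm$ bounded intervals, and $\int(\chi_{E^\pm}-\chi_{(-\infty,0)})=0$. We define

$$m^\pm=\int_{\mathbb R}y\,(\chi_{E^\pm}-\chi_{(-\infty,0)})\,dy=\int_{E^\pm\triangle(-\infty,0)}|y|\,dy.$$

Thus

$$m^\pm\ge0,\qquad m^\pm=0\iff n^\pm=0.\tag{5.1}$$

### 5.1. The middle of the ship

Suppose that $|f|\le z^{-3/4}\omega(x)$ for $|x|<\Lambda$, where $0<\omega\in H^2(\mathbb R)$ and $|\omega''|\le20\omega$. Let $\mathcal Gf\in\mathcal V$ be the solution of

$$Q_0(\mathcal Gf,v)=\int_{S\cap\{|x|<\Lambda\}}fv\qquad\text{for all }v\in\mathcal V.$$

The function $\bar v=4\omega(x)(1-z^{5/4})\in\mathcal V$ satisfies $\bar v_z(\cdot,0)=0$ and $-\varepsilon^2\bar v_{xx}-\bar v_{zz}\ge z^{-3/4}\omega$. Testing with $(\pm\mathcal Gf-\bar v)_+$, we find

$$|\mathcal Gf|\le\bar v\le5\,\omega(x)(1-z).\tag{5.2}$$

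**Lemma 5.1.** *Let $\psi=\phi-\varepsilon\gamma\,\mathcal G\mathcal Ku$. Then*

$$\int_{|x|<\Lambda/2-R}\big(\|u-\psi\|^2+1-a(u)\big)dx\le Ce^{-c/\varepsilon}.$$

*Proof.* By (4.4) and (5.2) with $\omega=C\rho(x/\Lambda)$, we have $\psi\ge(1-C\varepsilon)\phi$ and $Q_0(\mathcal G\mathcal Ku)\le C\Lambda$. Let $\zeta=u-\psi$ and $O=\{|x|<\Lambda/2-R+1\}$. We claim that

$$1-a(u(x))\le2\|\zeta(x)\|^2\quad\text{for a.e. }x\in O.\tag{5.3}$$

Assume that $a(u(x))<1$ and let $z_0$ be the first zero of $u(x)$. Then $1-a\le1-z_0$ and

$$\|\zeta(x)\|^2\ge\frac{\psi(x,z_0)^2}{1-z_0}\ge(1-C\varepsilon)\frac{(1-z_0)(1+z_0)^2}4.$$

If $z_0\ge1/2$, this is at least $(1-z_0)/2$. If $z_0<1/2$, it is at least $1/5$, while $1-a\le2/5$ by Lemma 4.1(d). This proves (5.3).

Define $O_t$ as before, and write $Q_0(\cdot\,;O_t)$ for the integral defining $Q_0$, restricted to $x\in O_t$. Let

$$G(t)=Q_0(\zeta;O_t),\qquad\eta=\min\big(1,\operatorname{dist}(x,\mathbb R\setminus O_t)/\varepsilon\big),\qquad v=u-\eta\zeta .$$

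Then $v=(1-\eta)u+\eta\psi\ge0$. Since $Q_0(\psi,\eta\zeta)=\int(1-\varepsilon\gamma\mathcal Ku)\eta\zeta$, we have

$$F(v)-F(u)=Q_0((1-\eta)\zeta;O_t)-G(t)+\varepsilon\gamma W(\eta\zeta).$$

The first term on the right is at most $3(G(t)-G(t+\varepsilon))$, and the last is at most $C\varepsilon G(t)$.

On the other hand, $|\Omega_v|-|\Omega_u|=\int_{O_t}(1-a(u))\,dx$. This is $o(1)$ by Lemma 4.1(b), and at most $2G(t)$ by (5.3). So (3.3) and (4.5) give

$$F(v)-F(u)\ge-\big(\tfrac23+C\varepsilon\big)G(t).$$

Therefore $\frac14G(t)\le3(G(t)-G(t+\varepsilon))$, that is, $G(t+\varepsilon)\le\frac{11}{12}G(t)$. As $G(0)\le C\Lambda\le C/\varepsilon$, we obtain $G(1)\le Ce^{-c/\varepsilon}$. We conclude with (5.3). □

### 5.2. Exchanging the ends of two optimal hulls

Let $u$ and $\tilde u$ be two slender sequences with the *same* values of $\delta$ and $\gamma$, both centered as above. Objects attached to $\tilde u$ carry a tilde. Fix a smooth nondecreasing function $\eta$ with $\eta=0$ on $(-\infty,-1]$ and $\eta(x)+\eta(-x)=1$. We set

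$$w=u-\tilde u,\qquad w^+=\eta w,\qquad w^-=(1-\eta)w.$$

**Lemma 5.2.** *We have*

$$[w^\pm](x)\le C\rho(x\mp\Lambda/2),\tag{5.4}$$

$$W(w^+,w^-)\le C\varepsilon\Lambda^{-8},\tag{5.5}$$

$$\Big|\int_Sw^\pm\Big|\le C\Lambda^{-3}.\tag{5.6}$$

*Proof. Step 1.* Let $\omega(x)=\rho(x-\Lambda/2)+\rho(x+\Lambda/2)$ and $A=\sup[w]/\omega$. This is finite because $w$ has bounded support. By (3.8) and (5.2), $|\mathcal G\mathcal Kw|\le CA\omega$. Since $\psi-\tilde\psi=-\varepsilon\gamma\mathcal G\mathcal Kw$, Lemma 5.1 gives, for $|x|<\Lambda/2-R-1$,

$$[w]\le C\varepsilon A\omega+Ce^{-c/\varepsilon}\le C(\varepsilon A+1)\omega.$$

Within distance $R+1$ of $\pm\Lambda/2$, we have $[w]\le C\le C'\omega$. Further out, $[w]=0$. Thus $A\le C(\varepsilon A+1)$, so $A\le C$, and (5.4) follows. By (3.8), we also obtain

$$|\mathcal Kw^\pm|\le Cz^{-3/4}\rho(x\mp\Lambda/2)\quad\text{for }|x|\le\Lambda.\tag{5.7}$$

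*Step 2.* The functions $v^\pm=\tilde u+w^\pm$ are nonnegative. Each has one end from $u$ and the other from $\tilde u$. By the centering and Lemma 5.1, $|\Omega_{v^\pm}|=\Lambda+O(e^{-c/\varepsilon})$. Hence (3.3) and (4.5) give

$$F(v^\pm)\ge F(\tilde u)-Ce^{-c/\varepsilon}.\tag{5.8}$$

Since $F$ is quadratic and $F(u)=F(\tilde u)$,

$$2Q(w^+,w^-)=F(u)+F(\tilde u)-F(v^+)-F(v^-)\le Ce^{-c/\varepsilon}.$$

An integration by parts and the bound $[w](0)\le C\Lambda^{-4}$ give

$$Q_0(w^+,w^-)=\int_S\eta(1-\eta)(\varepsilon^2w_x^2+w_z^2)-\frac{\varepsilon^2}2\int_S(1-2\eta)\eta''w^2\ge-C\varepsilon^2\Lambda^{-8}.$$

This proves (5.5). With (5.4) and (5.7), it also shows that $Q(w^+,w^-)\ge-C\Lambda^{-4}$.

*Step 3.* We have $F(v^+)-F(\tilde u)=Q(u+\tilde u,w^+)-Q(w^+,w^-)-2\int w^+$. By (2.2), $Q(u+\tilde u,w^+)=\int w^++\mathcal R$, where

$$\mathcal R=Q(\tilde u,\eta u)-Q(u,\eta\tilde u)=Q((1-\eta)\tilde u,w^+)-Q(\eta\tilde u,w^-).$$

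By (5.7) and $[\tilde u]\le C$, the terms of $\mathcal R$ involving $W$ are $O(\varepsilon\Lambda^{-3})$. The terms involving $Q_0$ add up to

$$\varepsilon^2\int_S\eta'(w\tilde u_x-w_x\tilde u)=\varepsilon^2\int_Sw\,(2\eta'\tilde u_x+\eta''\tilde u)=O(\varepsilon^{3/2}\Lambda^{-4}),$$

because $\int_S\tilde u_x^2\le C/\varepsilon$. Thus $F(v^+)-F(\tilde u)\le-\int w^++C\Lambda^{-3}$, and (5.8) gives $\int w^+\le C\Lambda^{-3}$. Exchanging $\eta$ and $1-\eta$, we get $\int w^-\le C\Lambda^{-3}$. Finally, (2.2) gives $\int w^++\int w^-=F(\tilde u)-F(u)=0$. This proves (5.6). □

**Proposition 5.3.** *We have*

$$\beta(\kappa\bar\gamma)\,(m^+-\tilde m^+)(m^--\tilde m^-)\le0.$$

*Proof.* We replace $w^\pm$ by its restriction to $\{\pm x>\Lambda/4\}$. By (5.4) and (3.8), this changes $\int w^\pm$ by $O(\Lambda^{-3})$ and $W(w^+,w^-)$ by $O(\Lambda^{-7})$. Let $f^\pm(y,z)$ denote the restricted functions in the coordinate $y=\pm x-\Lambda/2$. They vanish unless $-\Lambda/4<y<R$, and

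$$\int_Sf^\pm=O(\Lambda^{-3}),\qquad\int_S(1+y^2)|f^\pm|\le C.\tag{5.9}$$

By Lemma 4.1(b), $f^\pm\to(\chi_{E^\pm}-\chi_{\tilde E^\pm})\phi$ locally in $L^2$. Since $\int_0^1\phi=1/3$, (5.9) implies that

$$\int_Sy\,f^\pm\to\tfrac13(m^\pm-\tilde m^\pm).$$

Let $K_\nu(X,Z)=\nu^4K(\nu X,\nu^2Z)$. By Lemma 3.3, these functions are bounded in $C^3([\frac12,2]\times[0,1])$, and $\partial_X^2K_\nu(p)=\beta(\nu)$ at $p=(1,0)$. Put $\tau=(y/\Lambda,z/\Lambda^2)$ and $\tau'=(y'/\Lambda,z'/\Lambda^2)$. Then

$$W(w^+,w^-)=\Lambda^{-4}\int_S\int_SK_\nu(p+\tau+\tau')f^+(y,z)f^-(y',z')+O(\Lambda^{-7}).$$

Taylor's formula for the mixed second difference gives

$$K_\nu(p+\tau+\tau')=K_\nu(p+\tau)+K_\nu(p+\tau')-K_\nu(p)+\beta(\nu)\frac{yy'}{\Lambda^2}+O\Big(\frac{(1+y^2)(1+y'^2)}{\Lambda^3}\Big).$$

By (5.9), the first three terms and the remainder contribute $O(\Lambda^{-3})$ to the double integral. Hence

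$$\Lambda^6\,W(w^+,w^-)\to\tfrac19\,\beta(\kappa\bar\gamma)(m^+-\tilde m^+)(m^--\tilde m^-).$$

By (5.5), this limit is nonpositive. □

## 6. Symmetry breaking

### 6.1. The first transition

Let $\nu_*=\kappa\gamma_*$. It is the limit of $Fr_L^{-2}$ at the speed where the satellites appear. Any value $\nu_*\ge0$ can be obtained by a suitable choice of $C_F(\delta)$. Recall that $\beta(\nu)=-\frac\pi2\nu^6Y_0^{(6)}(\nu)$.

**Theorem 6.1.** *Assume (H) and let $I\subset(0,\infty)$ be a compact interval with $\gamma_*$ in its interior. For $\delta$ small enough, the following holds.*

(i) *If $\beta(\nu_*)>0$, then $I$ contains a nonempty open interval on which every solution of $(\mathcal P_D^+)$ has satellites at exactly one end. For these speeds, no optimal hull and no optimal domain is symmetric.*

(ii) *If $\beta(\nu_*)<0$, then no solution with $\gamma\in I$ has satellites at exactly one end.*

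*Proof.* (i) Let $I_0$ be the set of $\gamma\in I$ at which some solution has no satellite. Let $I_2$ be the set at which some solution has satellites at both ends. These sets are closed by Lemma 4.5, and they are nonempty by Theorem 4.4.

Suppose that they intersect along a sequence $\delta\to0$. We obtain two slender sequences with the same parameters, such that $n^\pm\ge1$ and $\tilde n^\pm=0$. All these integers belong to $\mathcal N(\bar\gamma)$, so $\bar\gamma=\gamma_*$ by Lemma 3.5. By (5.1), $m^\pm>0$ and $\tilde m^\pm=0$. This contradicts Proposition 5.3.

Thus $I_0$ and $I_2$ are disjoint for small $\delta$. Since $I$ is connected, the relatively open set $I\setminus(I_0\cup I_2)$ is nonempty. On this set, every solution has satellites at exactly one end.

(ii) Otherwise, up to a reflection, there is a slender sequence with $n^+\ge1$ and $n^-=0$. Again $\bar\gamma=\gamma_*$. We apply Proposition 5.3 to $u$ and to its mirror image, for which $\tilde m^+=0$ and $\tilde m^-=m^+$. This gives $-\beta(\nu_*)(m^+)^2\le0$, a contradiction. □

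**Remark 6.2.** Since $\beta(0)=120$, case (i) holds for all small $\nu_*$, and in particular whenever $\delta^2\ll C_F\ll\delta$. Each case occurs on infinitely many intervals of $\nu_*$, because

$$Y_0^{(6)}(\nu)=-\sqrt{2/(\pi\nu)}\,\sin(\nu-\pi/4)+O(\nu^{-3/2}).$$

Numerically, the first zeros of $\beta$ are close to $3.5$, $6.7$ and $9.9$. So case (i) covers critical length Froude numbers above about $0.54$, and those between about $0.32$ and $0.39$. These values are not used in the proofs.

### 6.2. The following transitions

For drag coefficients near the lower end of the range (H), the same phenomenon occurs at each transition.

**Theorem 6.3.** *Assume (H) and $\log C_F/\log\delta\to2$. Let $I\subset(0,\infty)$ be a compact interval and $M\ge1$. For $\delta$ small enough, the following holds.*

(i) *Two symmetric solutions with different numbers of bodies cannot occur at the same $\gamma\in I$. If they occur at $\gamma'<\gamma''$ in $I$, then $(\gamma',\gamma'')$ contains a nonempty open interval on which no solution is symmetric.*

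(ii) *Each of the $M$ intervals $(\gamma_{i-1},\gamma_i)$ of Theorem 4.6 contains a nonempty open interval on which no solution is symmetric.*

*Proof.* We have $\Lambda=\delta^{-o(1)}$ and $\varepsilon=\delta\Lambda$, so $\varepsilon$ is smaller than any negative power of $\Lambda$.

Suppose that $u,\tilde u$ are symmetric slender sequences with the same parameters and $n^+\ne\tilde n^+$. We center them on their axes of symmetry, so that $w^-$ is the mirror image of $w^+$. Let $h(y)=(\chi_E-\chi_{\tilde E})(\Lambda/2+y)$ for $|y|<R$ and $h(y)=0$ otherwise. We set

$$\Psi(\xi)=\Phi(\xi)\int_{\mathbb R}h(y)e^{i\xi y}dy.$$

By Lemma 4.1(b), $w^+=h(x-\Lambda/2)\phi+O(\varepsilon^{1/4})$ in $L^2(\mathbb R;H)$. Using (3.9) and arguing as for (3.10), we obtain

$$W(w^+,w^-)=\operatorname{Re}\int_0^\infty e^{i\xi\Lambda}\Psi(\xi)^2\xi^3\,d\xi+O(\varepsilon^{1/4}).$$

The function $\Psi$ is entire and real on the imaginary axis. Since $h$ has a bounded number of jumps, $|\Psi(\xi)|\le C(1+|\xi|)^{-3}$ for $0\le\operatorname{Im}\xi\le1$. We move the path of integration to $[0,i]\cup(i+[0,\infty))$ and find

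$$W(w^+,w^-)=\int_0^1e^{-t\Lambda}\Psi(it)^2t^3\,dt+O(e^{-\Lambda}+\varepsilon^{1/4}).$$

In $L^1$, $h$ converges to $\chi_{E^+}-\chi_{\tilde E^+}\ne0$. So $\Psi$ converges locally uniformly to a nonzero entire function. Choose $j$ such that the $j$-th derivative of this limit does not vanish at $0$. Then $\Psi(it)=p(t)+O(t^{j+1})$, where $p$ is a polynomial of degree $j$ whose leading coefficient stays away from $0$. By scaling and the equivalence of norms on polynomials of degree at most $j$,

$$\int_0^{1/\Lambda}p(t)^2t^3\,dt\ge c\Lambda^{-2j-4}.$$

The corresponding integral for the remainder is $O(\Lambda^{-2j-6})$. Therefore $W(w^+,w^-)\ge c\Lambda^{-2j-4}$, which contradicts (5.5). This proves the first assertion.

For $n\ge0$, consider the set of $\gamma\in I$ admitting a symmetric solution of type $(n,n)$. It is closed, by Lemma 4.5 and because symmetry passes to the limit. These sets are pairwise disjoint, and only finitely many are nonempty. An interval covered by them is therefore contained in one of them. This is not the case for $[\gamma',\gamma'']$. Taking $I=[\gamma_0,\gamma_M]$, it is not the case for $[\gamma_{i-1},\gamma_i]$ either. The uncovered part is relatively open, which completes the proof. □

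**Remark 6.4.** We give no lower bound on the length of the intervals of asymmetry, and the size of the interaction suggests that they are short. Theorem 6.1(ii) excludes one-ended hulls, but it does not assert exact symmetry. Finally, the limit on the draft is active in all our results. The symmetry question remains open for the problem without any bounding box, and in particular for the bulbous domains computed in [5].
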